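# High-Order Gradients for Stochastic Differential Equations without Lévy Areas

Claude

*Autonomous unpublished manuscript*

## Abstract

When the noise of a stochastic differential equation (SDE) does not commute, solvers that read only Brownian increments are limited to strong order 1/2. This barrier concerns one particular map from noise to solutions, whereas a training objective depends only on the law of the solution. For every smooth, uniformly elliptic SDE and every $p$, we construct another map that has exactly the same law and can be computed with strong order $p$, together with its gradient. The solver uses one Gaussian vector and constant amortized work per step, and simulates no iterated integrals. It inserts a measure-preserving twist at each node of a virtual Brownian tree. We also determine what more conventional changes can achieve. If the diffusion has negative curvature somewhere, smooth latent SDEs of every dimension remain at order 1/2, and causal rotations of the noise reach order 1 but no higher.

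## 1 Introduction

Li, Wong, Chen and Duvenaud [1] showed how to differentiate through SDEs at scale, regenerating the noise from one seed with a *virtual Brownian tree*. To use solvers of strong order above 1/2, they restricted their models to diagonal noise. The reason is a theorem of Clark and Cameron [2]: without commutativity, the solution depends on Lévy areas, which the increments do not reveal. Standard approximations of these areas give error $\varepsilon$ at cost $\varepsilon^{-3/2}$ [3, 4].

In learning, however, the Brownian motion is never observed. Any function of it that has the right law gives the same objective. We ask whether this freedom removes the barrier, and show that for elliptic SDEs it does so at every order.

| How the diffusion is generated from $W$ | Best strong order from increments of $W$ |
|---|---|
| The original SDE [2] | $1/2$ |
| Any smooth latent SDE and decoder (Theorem 4.1) | $1/2$ |
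| A causal rotation of the noise (Theorem 4.2) | $1$ |
| **A twisted Brownian tree (Theorem 3.3)** | **any $p$, for states and gradients** |

*Table 1: The limits in the first three rows hold whenever the diffusion has a negative sectional curvature at some point.*

Two obstacles must be overcome. The first is algebraic. Halving a step must leave its endpoint unchanged to high order, while the two new noise vectors remain *exactly* independent Gaussians. We reduce this requirement to linear equations in Hermite polynomials, whose only undetermined terms are the drift and the diffusion.

The second is analytic. Our splits depend on the current state, so an early error alters the later noise at every scale. We prove that this feedback is stable, with a random constant that has all moments.

## 2 Background: Representations of a Diffusion

### 2.1 Stochastic Differential Equations

Consider the Itô SDE

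$$dZ_t=b(Z_t,t,\theta)\,dt+\sigma(Z_t,t,\theta)\,dB_t,\qquad Z_0=z\in\mathbb R^d,\quad 0\le t\le1, \tag{1}$$

where $B$ is $m$-dimensional. Throughout, $b$ and $\sigma$ are smooth and bounded, with all derivatives bounded, and $a=\sigma\sigma^\top$ is uniformly positive definite. We write $\sigma^+=\sigma^\top a^{-1}$, and collect state, time and parameters in $x=(z,t,\theta)$.

### 2.2 Virtual Brownian Tree

The dyadic intervals $I\subseteq[0,1]$ form a binary tree, with left and right children $I0$ and $I1$. Let $W_I$ be the increment of a Brownian motion $W$ over $I$, and put $\eta_I=W_{I0}-W_{I1}$. The vectors $W_1$ and $\eta_I$ are independent centered Gaussians, and $\eta_I$ has variance $|I|$ in each coordinate.

The tree splits an increment $\xi$ into $(\xi\pm\eta_I)/2$. In the virtual tree of [1], each $\eta_I$ is regenerated from a splittable seed when needed. We analyze ideal Gaussian draws.

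### 2.3 Representations

A *representation* of (1) is a process $X$ that is a measurable function of a finite-dimensional Brownian motion $W$ and has the law of $Z$. Let $L=2^n$, let $\Pi_n=\{0,1/L,\dots,1\}$, and let $\mathcal G_n$ be generated by the values of $W$ on $\Pi_n$. No solver reading these values has error below

$$e_n(X)=\max_{t\in\Pi_n}\big\|X_t-\mathbb E[X_t\mid\mathcal G_n]\big\|_2 .$$

If the transition densities were known, successive conditional quantiles would give $e_n=0$. The problem is to obtain high order from local evaluations of $b$ and $\sigma$ alone.

## 3 Twisted Brownian Tree

### 3.1 Twisting a Split

Fix a smooth cutoff $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $S(x,h,\xi,\eta)$ be an $m\times m$ matrix of polynomials in $(h,\xi,\eta)$. For a small $\delta>0$, set

$$\bar S=\chi\big((h+|\xi|^2+|\eta|^2)/\delta^2\big)\,S .$$

With $x$ and $h$ frozen, run the ODE

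$$\dot\xi_i=\sum_j(\eta_j-h\,\partial_{\eta_j})\bar S_{ij},\qquad \dot\eta_j=-\sum_i(\xi_i-h\,\partial_{\xi_i})\bar S_{ij} \tag{2}$$

for unit time, and call the result $(\xi',\eta')$. The *twisted split* is

$$T(x,h,\xi,\eta)=(T_0,T_1)=\Big(\frac{\xi'+\eta'}2,\ \frac{\xi'-\eta'}2\Big).$$

**Lemma 3.1.** *If $\xi,\eta$ are independent $\mathcal N(0,hI_m)$, then $T_0,T_1$ are independent $\mathcal N(0,\frac h2I_m)$, for every $x$.*

*Proof.* Let $\gamma$ be the density of $(\xi,\eta)$. The field (2), multiplied by $\gamma$, has components $-h\sum_j\partial_{\eta_j}(\gamma\bar S_{ij})$ and $h\sum_i\partial_{\xi_i}(\gamma\bar S_{ij})$. Its divergence is zero, so the compactly supported flow preserves $\gamma$. ∎

### 3.2 Matching One Step to Two Half Steps

For an $\mathbb R^d$-valued polynomial $P(x,h,\xi)$ in $(h,\xi)$, define a step and its *defect* by

$$Q(x,h,\xi)=\big(z+\chi(|\xi|^2)P(x,h,\xi),\ t+h,\ \theta\big),$$

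$$\mathcal D(x,h,\xi,\eta)=Q\big(Q(x,\tfrac h2,T_0),\tfrac h2,T_1\big)-Q(x,h,\xi).$$

Give $h$ weight two, and give each coordinate of $\xi,\eta$ weight one. Write $F=O_k$ if, for every $x$, the Taylor series of $F$ at $(h,\xi,\eta)=0$ has no term of weight below $k$. Let $\Gamma(u,v)=D_z\sigma[\sigma u]\,v$, and let $\operatorname{tr}\Gamma$ be its trace over the two arguments.

**Lemma 3.2.** *For every $N\ge2$, there are polynomials*

$$P=\sigma\xi+bh+\tfrac12\big(\Gamma(\xi,\xi)-h\operatorname{tr}\Gamma\big)+O_3,\qquad S=O_1,$$

*such that $\mathcal D=O_{N+1}$ for every $\delta$. Their coefficients are explicitly computable polynomials in $a^{-1}$ and finitely many derivatives of $b,\sigma$ at $x$.*

The proof is in Appendix A.2. For $N=2$, the step is Milstein's with the areas omitted, and the twist is given by a Lie bracket:

$$S\eta=\tfrac14\,\sigma^+[\sigma\xi,\sigma\eta].$$

The twist moves the total increment just enough to cancel the area created by the split. It then moves $\eta$ to restore the Gaussian law.

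### 3.3 The Algorithm

> **Algorithm 1:** Solve$(I,x,\xi)$
>
> 1. If $|I|=1/L$, report and return $Q(x,|I|,\xi)$.
> 2. Generate $\eta_I$ and set $(\xi_0,\xi_1)=T(x,|I|,\xi,\eta_I)$.
> 3. Set $x'=$ Solve$(I0,x,\xi_0)$.
> 4. Return Solve$(I1,x',\xi_1)$.

The initial call is Solve$([0,1],(z,0,\theta),W_1)$. Denote the resulting $z$-components by $X^n_t$, $t\in\Pi_n$.

For a target integer order $p\ge1$, take $N=2p+4$. To implement the twist, integrate (2) by an explicit Runge–Kutta method of order $\nu=4p+7$. Use $\lceil\sqrt L\rceil$ steps at nodes of depth at most $n/2$, and one step elsewhere. Denote the output of this fully explicit solver by $\widehat X^n$.

### 3.4 Convergence

Write $\nabla$ for the derivative in $(z,\theta)$.

**Theorem 3.3.** *For every $p\ge1$ and every sufficiently small fixed $\delta$, there is a process $X=\Phi(z,\theta,W)$, not depending on $n$, with the following properties.*

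*(a) **Exact law.** For every $(z,\theta)$, the process $X$ is a representation of (1).*

*(b) **Order $p$.** Almost surely, $X_t$ is continuously differentiable in $(z,\theta)$ at all dyadic times. For every $q<\infty$, we have $\sup_{z,\theta}|\nabla X_t|\in L^q$ and*

$$\Big\|\sup_{z,\theta}\max_{t\in\Pi_n}\big(|\widehat X^n_t-X_t|+|\nabla\widehat X^n_t-\nabla X_t|\big)\Big\|_q\le C_q\,L^{-p}.$$

*(c) **Cost.** The solver reads only the values of $W$ on $\Pi_n$. It takes $O(L)$ time and stores $O(\log L)$ states. A reverse-mode gradient takes $O(L\log L)$ time and also stores $O(\log L)$ states.*

*(d) **Continuity.** For $\frac13<\alpha<\frac12$, the map $\Phi(z,\theta,\cdot)$ is defined on all $\alpha$-Hölder paths. On each Hölder ball, it is continuous for the uniform norm.*

The proof is in Appendices A.3 and A.4. Time counts arithmetic operations and evaluations of $\chi$, $b$, $\sigma$ and their derivatives. For fixed $p$, the work per step is polynomial in $d$ and $m$. Parameters enter the reverse pass through vector–Jacobian products only.

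Let $\mathcal L$ be a loss with Lipschitz gradient that depends on finitely many dyadic times. By (a), (b) and dominated convergence,

$$\mathbb E\,\nabla\mathcal L(X)=\nabla\,\mathbb E\,\mathcal L(Z),\qquad \|\nabla\mathcal L(\widehat X^n)-\nabla\mathcal L(X)\|_q=O(L^{-p}).$$

Thus an unbiased pathwise gradient can be computed to accuracy $\varepsilon$ in time $O(\varepsilon^{-1/p}\log\frac1\varepsilon)$. Irregular observation times are handled by using one tree between consecutive observations.

## 4 Latent Stochastic Differential Equations

The variational objective of [1] contains a running cost $\int\frac12|u|^2dt$. Suppose $u$ is smooth and bounded, with bounded derivatives. Append a coordinate with drift $\frac12|u|^2$ and its own additive noise. This preserves both ellipticity and the expected objective, so Theorem 3.3 applies to latent SDEs with full diffusion matrices.

One might hope to avoid the twist by enlarging the latent state, or by rotating the noise as it arrives. We now determine the limits of both approaches. In this section, $z$ and $\theta$ are fixed and the coefficients do not depend on time.

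The diffusion defines a Riemannian metric $g=a^{-1}$. We use the following condition.

**(N)** *Some sectional curvature of $g$ is negative at some point.*

This holds if $g$ is hyperbolic on an open set, as in the SABR volatility model. It also holds for every periodic metric that is not flat, since a torus of nonnegative curvature is flat.

### 4.1 Enlarging the Latent State

A representation is *latent* if $X=\varphi(U)$, where

$$dU=V_0(U)\,dt+\sum_iV_i(U)\circ dW^i$$

starts from a fixed point. The dimensions of $U$ and $W$ are arbitrary. We assume that $\varphi$, the fields $V_i$ and the Itô drift have bounded derivatives of every positive order.

**Theorem 4.1.** *Under (N), every latent representation satisfies $\liminf_n\sqrt L\,e_n>0$. Moreover, no latent representation has commutative noise.*

Diagonal noise in the sense of [1] is commutative. No latent dimension, drift or decoder in this class therefore allows it to reproduce such a diffusion exactly.

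### 4.2 Rotating the Noise

A representation is *causal* if $dX=b(X)\,dt+H\,dW$, with $H$ progressively measurable for the filtration of $W$. Necessarily $HH^\top=a(X)$, but $H$ may depend on the entire past.

**Theorem 4.2.** *(a) There is a causal representation, with an explicit solver, for which $e_n=O(L^{-1})$.*

*(b) Under (N), no causal representation has $e_n=O(L^{-1-\kappa})$ with $\kappa>0$.*

Both theorems are proved in Appendices A.5–A.8.

## 5 Related Work

**Coupling.** The closest work is Davie's [5, 6]. For nondegenerate noise, he obtains high-order Wasserstein approximations by replacing iterated integrals with polynomials in Gaussian variables. The idea of coupling one step with two half steps is also his, with an explicit coupling at order one in dimension two. Flint and Lyons [7] develop related couplings for rough paths.

Theorem 3.3 adds explicit, smooth, coarse-to-fine couplings in every dimension and at every order, and proves their stability across all scales. These properties give a single limit for each seed and allow it to be differentiated.

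**Removing areas.** Cruzeiro, Malliavin and Thalmaier [8] use the Levi-Civita connection to remove areas from the Milstein step. Theorem 4.2(a) uses their rotation, but transports it along the tree so that one representation serves all step sizes. Antithetic multilevel Monte Carlo [9] avoids areas when estimating expectations, while each path retains order 1/2. Hasan et al. [10] discuss reduction to additive noise by invertible changes of variables. Theorem 4.1 allows noninvertible decoders, using O'Neill's formula [11].

**Trees and gradients.** Jelinčič, Foster and Kidger [12] extend the virtual tree to Gaussian time integrals. Foster [13] surveys approximations of the remaining integrals. Reversible solvers [14] remove the mismatch between forward and backward passes, but remain subject to the barrier of [2]. The freedom to choose a reparameterization is exploited in finite dimensions in [15].

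**Techniques.** The antisymmetric form (2) of a density-preserving field is classical; see [16]. Our stability induction resembles the sewing arguments of rough path theory [17], and our count of exceptional intervals is inspired by [18]. Theorem 3.3(d) is a counterpart in law of the Doss–Sussmann theorem for commutative noise [19].

## 6 Discussion

For elliptic diffusions, the need for Lévy areas comes from the choice of representation. A state-dependent twist of the Brownian tree removes that need at every order.

The method has limitations. The process $X$ is not the solution of (1) driven by $W$, so it is unsuitable when the driving noise is itself data. Memory is logarithmic rather than constant. High orders require high derivatives of the coefficients, and we have neither optimized $N$ and $\nu$ nor run experiments. Finally, Lemma 3.2 uses a right inverse of $\sigma$, so degenerate diffusions are not covered.

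## A Appendix

### A.1 Notation

Constants $C$ may change between occurrences. They never depend on $n$, the node, the state or the noise. Put $r=\sqrt h+|\xi|+|\eta|$. If $F=O_k$, with $k\ge1$, is bounded with all derivatives bounded, Taylor's theorem gives

$$|F|+|\partial_xF|+|\partial_x^2F|+r|\partial_\xi F|\le Cr^k. \tag{3}$$

We apply this to $Q-x=O_1$, to $T_i-(\xi\pm\eta)/2=O_2$, and to $\mathcal D$.

### A.2 Proof of Lemma 3.2

The cutoffs do not affect Taylor series at zero, so we ignore them. The time and parameter components of $\mathcal D$ vanish identically.

Define Hermite polynomials by

$$e^{\lambda\cdot\xi-h|\lambda|^2/2}=\sum_\beta \frac{\lambda^\beta}{\beta!} H_\beta(h,\xi).$$

The products $h^iH_\beta$ with $2i+|\beta|=k$ form a basis of the polynomials in $(h,\xi)$ of weight $k$. For such a polynomial $\psi$, let

$$\mathcal M\psi=\psi\big(\tfrac h2,\tfrac{\xi+\eta}2\big)+\psi\big(\tfrac h2,\tfrac{\xi-\eta}2\big)-\psi(h,\xi).$$

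Write $\mathbb E_\eta$ for the average over $\eta\sim\mathcal N(0,hI_m)$. The generating function gives

$$\mathbb E_\eta\,\mathcal M(h^iH_\beta)=\big(2^{1-i-|\beta|}-1\big)\,h^iH_\beta. \tag{4}$$

The multiplier vanishes only for $h$ and for the coordinates of $\xi$.

Start with $P=\sigma\xi+bh$ and $S=0$. Then $\mathcal D=\Gamma(T_0,T_1)+O_3$. Its leading term has mean zero over $(\xi,\eta)$, because $T_0$ and $T_1$ are independent.

Suppose inductively that $\mathcal D=G+O_{k+1}$, with $G$ of weight $k\ge2$. Add a polynomial $\psi$ of weight $k$ to $P$. Add a matrix $S'$ of weight $k-1$ to $S$, and let $f$ be the resulting addition to the $\xi$-component of (2).

As a derivation, the field (2) raises weights by at least one. Its time-one flow therefore changes by the added field plus $O_{k+1}$. The weight-one part of the two half steps is $\sigma(T_0+T_1)=\sigma\xi'$. Hence the new defect is

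$$G+\mathcal M\psi+\sigma f+O_{k+1}.$$

By (4), we can solve $\mathbb E_\eta\mathcal M\psi=-\mathbb E_\eta G$. For $k\ge3$, no multiplier vanishes. For $k=2$, the component of $\mathbb E_\eta G$ along $h$ is its full Gaussian mean, which is zero. In that case we take $\psi=\frac12(\Gamma(\xi,\xi)-h\operatorname{tr}\Gamma)$, for which

$$G+\mathcal M\psi=\tfrac14\big(\Gamma(\eta,\xi)-\Gamma(\xi,\eta)\big).$$

Now set $f=-\sigma^+(G+\mathcal M\psi)$, so that $\mathbb E_\eta f=0$. The operator $\mathcal J=\sum_j(\eta_j-h\partial_{\eta_j})\partial_{\eta_j}$ multiplies $H_\beta(h,\eta)$ by $|\beta|$. It is thus invertible on polynomials with zero $\eta$-mean, and it preserves weight. The matrix

$$S'_{ij}=\partial_{\eta_j}\mathcal J^{-1}f_i$$

has weight $k-1$ and produces the required $f$. The defect is now $O_{k+1}$. Repeat until $k=N$. Every operation preserves the stated form of the coefficients. ∎

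### A.3 Stability of the Recursion

**Choice of $\delta$.** The field (2) is supported where $r\le C\delta$, and there its size is at most $Cr^2$. These constants do not depend on $\delta\le1$. The field is therefore bounded by $C\delta r$ everywhere.

By Gronwall's inequality, its unit-time flow moves $(\xi,\eta)$ by at most $C\delta r$. The same holds for our Runge–Kutta method with any number of equal steps. Fix $\delta$ so that these displacements are at most $r/100$.

**Admissible schemes.** Fix the noise and put $y_I=|\eta_I|+|I|^{1/2}$. We consider Algorithm 1 on any finite full binary tree, with leaf maps $Q_I(x,\xi)$ and splits $T_I(x,\xi)$. Call it *admissible*, with a fixed constant $A$, if:

1. The first and second derivatives of these maps are bounded by $A$.
2. $|T_{I,i}(x,\xi)|\le0.51(|\xi|+y_I)$ for $i=0,1$.
3. Each difference $G=Q_I-Q(\cdot,|I|,\cdot)$ or $G=T_I-T(\cdot,|I|,\cdot,\eta_I)$ satisfies $|G|+|\partial_xG|+r|\partial_\xi G|\le Ar^4$, where $r=|\xi|+y_I$.

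These conditions are preserved by convex combinations. Define

$$\rho_{[0,1]}=|W_1|+y_{[0,1]},\qquad \rho_{Ii}=0.51\,\rho_I+y_{Ii},\qquad \mathcal U_I=\{(x,\xi):|\xi|+y_I\le\rho_I\}.$$

By condition 2, an input in $\mathcal U_I$ passes inputs in $\mathcal U_{Ii}$ to the children. In particular, every node receives an input in its own domain. Since $0.51<2^{-1/2}$,

$$\|\rho_I\|_q\le C_q|I|^{1/2}. \tag{5}$$

Let $\ell_I=c|I|^{1/3}$, where $c\in(0,1)$ is chosen below. Call $I$ *calm* if $\rho_J\le\ell_J$ for every dyadic $J\subseteq I$. Let $\mathcal T$ be the set of nodes of the infinite tree that are not calm. It depends only on $W$.

**Lemma A.1.** *For all $c,q>0$, we have $\mathbb E e^{q|\mathcal T|}<\infty$. For $\frac13<\alpha<\frac12$, both $|\mathcal T|$ and $\sup_I\rho_I|I|^{-\alpha}$ are bounded on each $\alpha$-Hölder ball.*

*Proof.* In this proof, include $|W_1|$ in the root's $y_I$. Since $0.51<2^{-9/10}$,

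$$\rho_J\le C\max_{I\supseteq J}(|J|/|I|)^{9/10}y_I .$$

If $\rho_J>\ell_J$, then some $I\supseteq J$ satisfies

$$(|I|/|J|)^{17/30}<s_I:=(C/c)\,y_I|I|^{-1/3}.$$

For a given $I$, such nodes exist only if $s_I>1$. They form a subtree with at most $2s_I^{30/17}$ nodes. Counting their ancestors as well gives

$$|\mathcal T|\le\sum_I\mathbf 1_{\{s_I>1\}}\big(\operatorname{depth}(I)+2s_I^{30/17}\big).$$

The summands are independent. At depth $i$, we have $s_I\le C2^{-i/6}(1+g_I)$, where the $g_I$ have uniformly Gaussian tails. As $30/17<2$, Cauchy–Schwarz bounds the $q$th exponential moment of a summand by $1+C_qe^{qi}\exp(-c'2^{i/3})$. There are $2^i$ nodes at depth $i$, so the product of these bounds converges.

On a Hölder ball, $y_I$ is at most a fixed multiple of $|I|^\alpha$. The same two inequalities then give the deterministic claims. ∎

**Lemma A.2.** *There are $c,C>0$ such that the following holds with $K=C^{1+|\mathcal T|}$. In any admissible scheme, the derivative of any node input or reported state, with respect to the initial state or the result of any earlier operation, is at most $K$.*

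*Proof.* Let $F_I(x,\xi)$ be the state returned by node $I$. The inputs of its children are given by the *descent maps*

$$\pi_0=(x,T_{I,0}),\qquad \pi_1=(F_{I0}\circ\pi_0,\ T_{I,1}),$$

and $F_I=F_{I1}\circ\pi_1$.

*Step 1: calm nodes.* Give tangent vectors the norm $|dx|+|d\xi|/\ell_I$. Let $\|E\|_I$ be the supremum over $\mathcal U_I$ of the larger of $|E|$ and the resulting operator norm of $DE$. We claim that, for a constant $A_1$ and every calm node,

$$E_I:=F_I-Q(\cdot,|I|,\cdot)\quad\text{satisfies}\quad\|E_I\|_I\le A_1\ell_I^4. \tag{6}$$

We will arrange that $A_1\ge A$ and $A_1c^3\le1$. Under the latter constraint, the constants $C$ in this step depend on neither $A_1$ nor $c$.

At leaves, (6) follows from condition 3. Suppose it holds for both children, and write $\ell=\ell_I$. By (3), condition 3 and the induction hypothesis,

$$D\pi_i=\begin{pmatrix}\mathrm{Id}+O(\ell)&O(1)\\ O(\ell^2)&\frac12\mathrm{Id}+O(\ell)\end{pmatrix}. \tag{7}$$

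Since $\ell_{Ii}=2^{-1/3}\ell$, this has norm at most $1+C\ell$ from the tangent norm of $I$ to that of $Ii$.

Put $Q'=Q(\cdot,|I|/2,\cdot)$ and $\bar x=Q'(x,T_{I,0})$. Then

$$E_I=\big[Q'(\bar x,T_{I,1})-Q(x,|I|,\xi)\big]+M\,(E_{I0}\circ\pi_0)+E_{I1}\circ\pi_1,$$

where

$$M=\int_0^1\partial_xQ'\big(\bar x+sE_{I0}\circ\pi_0,\ T_{I,1}\big)\,ds .$$

For the exact split, the bracket is $\mathcal D$. By (3) and condition 3, its norm is at most $C\ell^4$ for any admissible split. Also $|M|\le1+C\ell$. The derivative of $M$ has norm at most $C\ell$, because $\partial_x^2Q'=O(\ell)$ and a unit tangent vector changes $T_{I,1}$ by $O(\ell)$. Hence

$$\|E_I\|_I\le C\ell^4+2(1+C\ell)A_1(2^{-1/3}\ell)^4\le\big(C+2^{-1/3}(1+Cc)A_1\big)\ell^4 .$$

Take $A_1=\max(A,10C)$. Then choose $c$ so that $2^{-1/3}(1+Cc)\le0.9$ and $A_1c^3\le1$. This proves (6).

Consequently, at calm nodes $|DF_I|\le C$ and $|\partial_xF_I|\le1+C\ell_I$. Moreover, (7) has norm at most $1+C\ell_I$ for the fixed norm $|dx|+C_0|d\xi|$, when $C_0$ is large. The sum of $\ell_I$ over distinct depths is bounded. Any descent through calm nodes therefore has derivative at most $C$.

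*Step 2: other nodes.* At any internal node, taking suprema over the domains,

$$|DF_I|\le C\max(1,|DF_{I0}|)\max(1,|DF_{I1}|).$$

If the subtree at $I$ contains $k$ nodes of $\mathcal T$, induction gives $|DF_I|\le C^{2k+1}$. The left subtrees skipped during a descent are disjoint. Thus every descent has derivative at most $C^{1+|\mathcal T|}$.

*Step 3: arbitrary dependencies.* Perturb the state returned by $I$, and let $J$ lie to its right. The perturbation first passes through maps $F_{I'}(\cdot,\xi_{I'})$, where $I'$ runs over right siblings on the way from $I$ towards the common ancestor. It then descends to $J$.

The noises $\xi_{I'}$ were fixed before $I$ was executed. The nodes $I'$ are disjoint and have distinct depths. The calm ones contribute $\prod(1+C\ell_{I'})\le C$, and the others contribute at most $C^{|\mathcal T|}$. The final state is treated in the same way, without the descent.

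A perturbation of the input of $I$ either descends within $I$, or passes through $F_I$ and continues as above. A split produces two such perturbations. Every reported state is a node input or the final state, so all cases are covered. ∎

**Lemma A.3.** *Consider two admissible schemes on the same tree with $L$ leaves. Let $G_I$ be the differences of their maps, and put $\epsilon=\sum_I\sup_{\mathcal U_I}(|G_I|+|DG_I|)$. Their reported states differ by at most $K\epsilon$, and the gradients of those states differ by at most $CLK^3\epsilon$.*

*Proof.* Interpolate the operations as $f_I^s=f_I+sG_I$, $0\le s\le1$. Let $u_I$ be the input of operation $I$. Let $\lambda_I$ be the derivative of a reported state $Y$ with respect to the result of that operation.

By Lemma A.2, $|\lambda_I|$ and $|\nabla u_I|$ are at most $K$, while $|\partial_sY|$ and $|\partial_su_I|$ are at most $K\epsilon$. The second-order chain rule gives

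$$\partial_s\nabla Y=\sum_I\lambda_I\big(D^2f_I^s[\nabla u_I,\partial_su_I]+DG_I\,\nabla u_I\big).$$

There are fewer than $2L$ operations, so this is at most $CLK^3\epsilon$. Integrate over $s$. ∎

### A.4 Proof of Theorem 3.3

**(b) Convergence.** On $\Pi_n$, the solver $X^{n+1}$ is a depth-$n$ scheme with leaf maps $Q+\mathcal D(\cdot,1/L,\cdot,\eta_I)$. It is admissible by (3), as is $X^n$. For this pair,

$$\epsilon\le C\sum_{|I|=1/L}\rho_I^N.$$

By Lemma A.1, $K$ has all moments. Lemma A.3, Hölder's inequality and (5) now give

$$\Big\|\sup_{z,\theta}\max_{t\in\Pi_n}\big(|X^{n+1}_t-X^n_t|+|\nabla X^{n+1}_t-\nabla X^n_t|\big)\Big\|_q\le C_qL^{2-N/2}=C_qL^{-p}.$$

These bounds are summable. At each dyadic time, $X^n_t$ and its gradient therefore converge uniformly in $(z,\theta)$, almost surely and at the stated rate. The limit satisfies $|\nabla X_t|\le K$.

It remains to compare $\widehat X^n$ with $X^n$. At depths at most $n/2$, the split and its first derivative have error $O(L^{-\nu/2})$. This is the usual Runge–Kutta estimate, applied to (2) and its variational equation. Since $r\ge L^{-1/4}$ at these nodes, condition 3 holds.

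At greater depths, the error of the single step is $O_{\nu+2}$. Indeed, substitute $(\tau^2h,\tau\xi,\tau\eta)$. In the rescaled noise variables, the field becomes $\tau$ times a smooth field. The one-step error there is $O(\tau^{\nu+1})$, which is $O(\tau^{\nu+2})$ in the original variables.

Condition 1 holds uniformly in the number of Runge–Kutta steps, and condition 2 holds by the choice of $\delta$. Thus $\widehat X^n$ is admissible, and (3) and (5) give

$$\|\epsilon\|_q\le C_q\big(L^{1/2-\nu/2}+L^{1-(\nu+1)/4}\big)\le C_qL^{-p-1}.$$

Lemma A.3 completes the proof of (b).

**(d) Continuity.** Restrict to a Hölder ball. By Lemmas A.1 and A.3, $X^{n+1}-X^n=O(L^{1-\alpha N})$ on $\Pi_n$, and each step of either solver has size $O(L^{-\alpha})$. Since $\alpha N>1$, the piecewise linear interpolants converge uniformly in time and over the ball. Each interpolant is a continuous function of finitely many values of $W$. Their limit defines $\Phi$ and proves (d).

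**(a) Law.** We claim that, for fixed $x$, the leaf noises below $I$ are independent $\mathcal N(0,I_m/L)$ whenever the input noise is $\mathcal N(0,|I|I_m)$ and independent of the draws in that subtree.

Induct on the height. By Lemma 3.1, the two children receive independent Gaussian noises, also independent of the draws below them. Apply the hypothesis to the left child. Then condition on its input and all its draws. This fixes the right child's starting state, without changing the law of its noise or its draws. Applying the hypothesis again proves the claim.

Thus $X^n$ has the law of the one-step scheme $Q$ driven by Brownian increments. With $h=1/L$, this step differs from Euler's by $O(h^{3/2})$ in mean and by $O(h)$ in $L^2$. These local bounds imply mean-square convergence to (1) [20, Theorem 1.1]. Hence $X$ has the correct law at dyadic times, and path continuity gives (a).

**(c) Cost.** There are $L$ steps and $L-1$ splits. The $O(\sqrt L)$ upper nodes use $O(L)$ Runge–Kutta steps in total. The recursion stores a bounded number of vectors at each depth.

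For gradients, use binary checkpointing [21]. At each node, recompute the midpoint, differentiate the right child, then the left child, and finally the split. Each depth costs at most one forward solve. The split can be differentiated in forward mode with respect to its noise arguments and its finitely many polynomial coefficients, so its integration history need not be stored. ∎

### A.5 A Curvature Estimate

O'Neill's formula [11] implies that, under a Riemannian submersion, the sectional curvature of a plane in the base is at least that of its horizontal lift.

**Lemma A.4.** *Let $u$ map a neighborhood of $0\in\mathbb R^k$ smoothly to $\mathbb R^d$. Let $\tilde a$ be a positive definite matrix field, and put $E=Du\,Du^\top-\tilde a(u)$. Suppose the first three derivatives of $u$ at $0$ are bounded by $A$, as are $\tilde a$, its inverse and its first two derivatives at $u(0)$. If*

$$\epsilon=|E(0)|+|DE(0)|+|D^2E(0)|$$

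*is sufficiently small, then all sectional curvatures of $\tilde a^{-1}$ at $u(0)$ are at least $-C\epsilon$. The threshold and $C$ depend only on $A$ and the dimensions.*

*Proof.* For small $\epsilon$, the right inverse $J=Du^\top(Du\,Du^\top)^{-1}$ exists near zero. Set $G=\mathrm{Id}-JEJ^\top$. Then $Du\,G\,Du^\top=\tilde a(u)$, so $u$ is a Riemannian submersion from $G^{-1}$ to $\tilde a^{-1}$. At zero, $G-\mathrm{Id}$ and its first two derivatives are $O(\epsilon)$. The curvature of $G^{-1}$ is therefore $O(\epsilon)$, and O'Neill's formula applies. ∎

### A.6 Proof of Theorem 4.1

Let $\Psi_{s,t}$ be the stochastic flow of $U$ from $s$ to $t$, followed by $\varphi$. Define

$$\Lambda^{ij}_{s,t}=D\Psi_{s,t}(U_s)\,[V_i,V_j](U_s).$$

We first prove a bound of Clark–Cameron type: for dyadic $t$ and $i<j$,

$$\liminf_n L\,e_n^2\ge\frac1{12}\int_0^t\mathbb E|\Lambda^{ij}_{s,t}|^2\,ds. \tag{8}$$

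Put $h=1/L$. For a grid interval $I=[s,s+h]\subseteq[0,t]$, let $A_I^{ij}$ be the Lévy areas of the Brownian *bridge* on $I$. They are independent of $\mathcal G_n$ and independent across intervals. They are centered and mutually uncorrelated, with variance $h^2/12$. The full area $\mathbb A_I^{ij}$ differs from $A_I^{ij}$ by a term linear in the bridge.

The stochastic Taylor expansion gives, with remainder in $L^4$,

$$X_t=Y_I+\sum_{k<l}D\Psi_{s+h,t}(U_s)[V_k,V_l](U_s)\,\mathbb A_I^{kl}+O(h^{3/2}),$$

where neither $Y_I$ nor the coefficients depend on the bridge on $I$. Multiplying by $A_I^{ij}$ and conditioning yields

$$\mathbb E[X_tA_I^{ij}\mid\mathcal G_n]=\frac{h^2}{12}\,\mathbb E[\Lambda^{ij}_{s,t}\mid\mathcal G_n]+O(h^{5/2})\quad\text{in }L^2.$$

By the conditional Bessel inequality,

$$e_n^2\ge\frac{12}{h^2}\sum_I\big\|\mathbb E[X_tA_I^{ij}\mid\mathcal G_n]\big\|_2^2.$$

The curve $s\mapsto\Lambda^{ij}_{s,t}$ is continuous in $L^2$, so its conditional expectations converge to it uniformly. This proves (8).

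It now suffices to rule out $\Lambda^{ij}_{s,t}=0$ for all $i,j,s,t$. Doing so also rules out commutative noise. Suppose these quantities vanish, and let $\Sigma$ be the support of $U_{1/2}$. By the Stroock–Varadhan support theorem, $\Sigma$ is the closure of the endpoints of controlled trajectories. Appending a short, fast control shows that it is invariant under the flow of every $y\cdot V=\sum_{i\ge1}y_iV_i$.

By independence and continuity, for $v\in\Sigma$ the process $D\Psi_{0,t}(v)[V_i,V_j](v)$ vanishes on $[0,1/2]$. Its initial value and its martingale coefficients at time zero must vanish. Thus

$$[V_i,V_j]\varphi=0,\qquad [V_i,V_j]V_k\varphi=0\quad\text{on }\Sigma.$$

Invariance also gives $V_k[V_i,V_j]\varphi=0$ on $\Sigma$. Hence all brackets of two or three noise fields annihilate $\varphi$ there. Comparing quadratic variations gives $\sum_i(V_i\varphi)(V_i\varphi)^\top=a(\varphi)$ on $\Sigma$.

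Fix $v\in\Sigma$ and put $u(y)=\varphi(\exp(y\cdot V)v)$. The $y_i$-derivative of $\exp(y\cdot V)v$ equals $V_i$, plus brackets of two and three noise fields, plus $O(|y|^3)$. All these fields are evaluated at $\exp(y\cdot V)v\in\Sigma$. Therefore

$$Du\,Du^\top-a(u)=O(|y|^3).$$

Lemma A.4 with $\epsilon=0$ gives nonnegative curvature at $\varphi(v)$. By ellipticity, $X_{1/2}$ has full support, so $\varphi(\Sigma)$ is dense. This contradicts (N). ∎

### A.7 Proof of Theorem 4.2(a)

Replacing $\sigma$ by $a^{1/2}$ preserves the law, so assume $m=d$. There is a unique linear map $\omega(z):\mathbb R^d\to\mathfrak{so}(d)$ for which

$$\widetilde\Gamma(u,v)=\Gamma(u,v)+\sigma\,\omega[\sigma u]\,v$$

is symmetric. Indeed, antisymmetrization maps $\operatorname{Hom}(\mathbb R^d,\mathfrak{so}(d))$ to the space of skew $\mathbb R^d$-valued bilinear maps, which has the same dimension. It is injective, because a three-tensor symmetric in one pair of indices and skew in another is zero.

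**The rotation.** Set

$$R(z,z')=\exp\big(\chi(|z'-z|^2)\,\omega(z)[z'-z]\big).$$

This orthogonal matrix has bounded derivatives, and $R(z,z)=\mathrm{Id}$. For a Hölder path $f$ and $t<1$, let $t_k=2^{-k}\lfloor2^kt\rfloor$ and define the convergent product

$$O_t(f)=\cdots R(f_{t_1},f_{t_2})\,R(f_{t_0},f_{t_1}).$$

At grid times the product is finite. The derivative of $R(z',z'')R(z,z')$ in $z'$ vanishes when the three points coincide. It is therefore at most $C\min(1,|z'-z|+|z''-z'|)$. Summing over the factors gives, at grid times,

$$|O_t(f)-O_t(f')|\le C\log\big(2+[f]_t+[f']_t\big)\max_{s\in\Pi_n,\,s\le t}|f_s-f'_s|, \tag{9}$$

where $[f]_t$ is the $\frac14$-Hölder seminorm on the grid up to time $t$.

Let $Z$ solve (1), and put $W=\int O_t(Z)^\top dB_t$. By Lévy's characterization, $W$ is a Brownian motion in the filtration of $B$, and $dZ=b\,dt+\sigma O_t(Z)\,dW$.

**The solver.** Let $t$ be a grid time, $h=1/L$, and $s\in[t,t+h)$. The sum $\sum_{k>n}|Z_{s_k}-Z_{s_{k-1}}|$ is $O(\sqrt h)$ in every $L^q$. Expanding the remaining factors gives, in every $L^q$,

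$$O_s(Z)=\big(\mathrm{Id}+\omega(Z_t)[Z_s-Z_t]\big)O_t(Z)+O(h).$$

Put $\xi=O_t(Z)(W_{t+h}-W_t)$. Since $\widetilde\Gamma$ is symmetric, integration yields

$$Z_{t+h}=Z_t+bh+\sigma\xi+\tfrac12\big(\widetilde\Gamma(\xi,\xi)-h\operatorname{tr}\widetilde\Gamma\big)+\epsilon_t, \tag{10}$$

with coefficients evaluated at $Z_t$. In every $L^q$, the remainder is $O(h^{3/2})$ and its conditional mean is $O(h^2)$. Define $Y$ by (10) without the remainder, using $O_t(Y)$.

**The error.** Stop at the first grid time at which $\log(2+[Z]_t+[Y]_t)$ exceeds an integer $\lambda\ge1$. By (9), Burkholder's inequality and discrete Gronwall, the stopped maximal error is at most $Che^{C\lambda^4}$ in $L^4$.

Both processes have bounded drift, and their martingale increments are at most $Cq\sqrt h$ in $L^q$. Burkholder's inequality and dyadic chaining give $\|[Z]_1+[Y]_1\|_q\le Cq^2$ for $q\ge8$. The probability of stopping is therefore at most $C\exp(-c'e^{\lambda/2})$. Decomposing over $\lambda$ and applying Cauchy–Schwarz,

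$$\mathbb E\max_{t\in\Pi_n}|Z_t-Y_t|^2\le Ch^2\sum_{\lambda\ge1}\exp\big(C\lambda^4-c''e^{\lambda/2}\big)\le Ch^2 .$$

Each $Y_t$ depends only on grid values of $W$ up to time $t$. Letting $n\to\infty$ shows that $Z$ is adapted to $W$. It is thus a causal representation with $e_n\le Ch$. ∎

### A.8 Proof of Theorem 4.2(b)

Suppose $e_n\le Ch^{1+\kappa}$, where $h=1/L$. Choose a ball $\mathcal B$ and $k_0>0$ such that, at each point of the doubled ball, some sectional curvature is at most $-k_0$.

**Removing the drift.** Let $F_s(z)=\mathbb E[Z_1\mid Z_s=z]$. Its derivatives of every positive order are bounded, and $DF_s\to\mathrm{Id}$ uniformly as $s\to1$. Choose $s_0\in[\frac12,1)$ with $|DF_s-\mathrm{Id}|\le\frac12$ for $s\ge s_0$. These maps are diffeomorphisms.

By causality, $M_s=F_s(X_s)$ is a martingale in the filtration $(\mathcal F_s)$ of $W$. For $s\ge s_0$,

$$dM_s=J_s\,dW_s,\qquad J_sJ_s^\top=a_s(M_s),\qquad a_s=(DF_s\,a\,DF_s^\top)\circ F_s^{-1}.$$

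The metric $a_s^{-1}$ is isometric to $g$.

**Choosing one interval.** Put $Y=\mathbb E[X_1\mid\mathcal G_n]$ and $Y_s=\mathbb E[Y\mid\mathcal F_s]$, and write $dY_s=J'_s\,dW_s$. For a grid interval $I=[t,t+h]$, define

$$R_I=\mathbb E\Big[\int_I|J_s-J'_s|^2ds\,\Big|\,\mathcal F_t\Big].$$

Itô's isometry gives $\sum_I\mathbb ER_I\le e_n^2$. Some $I\subseteq[s_0,1]$ therefore has $\mathbb ER_I\le Ch^{3+2\kappa}$.

By ellipticity, $\mathbb P(X_t\in\mathcal B)$ is bounded below for $t\ge\frac12$. Markov's inequality lets us fix a history up to $t$ with $X_t\in\mathcal B$ and $R_I\le Ch^{3+2\kappa}$. From now on, condition on this history.

For $s\in I$, we have $Y_s-Y_t=v_s(W_s-W_t)$ and $J'_s=Dv_s(W_s-W_t)$. Here $v_s$ is the Gaussian smoothing of $v_{t+h}$ with variance $t+h-s$. Choose $s$ in the middle third of $I$ so that the first of the following bounds holds:

$$\|J_s-J'_s\|_2\le Ch^{1+\kappa},\qquad \|M_s-M_t-(Y_s-Y_t)\|_2\le Ch^{3/2+\kappa},\qquad \|Y_{t+h}-Y_t\|_2\le C\sqrt h. \tag{11}$$

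The other two follow from Itô's isometry and the boundedness of $J$.

**Rescaling.** Define

$$u(y)=h^{-1/2}v_s(\sqrt h\,y),\qquad \tilde a(z)=a_s(M_t+\sqrt h\,z),\qquad E=Du\,Du^\top-\tilde a(u).$$

By the third bound in (11), $u$ is a Gaussian smoothing, with variance in $[\frac13,\frac23]$, of a function bounded in standard Gaussian $L^2$. Differentiating the kernel and applying Cauchy–Schwarz bounds every $C^k$ norm of $u$ on the unit ball, uniformly in $h$. The same then holds for $E$.

The density of $(W_s-W_t)/\sqrt h$ is bounded below on that ball. The first two bounds in (11) thus give $\|E\|_{L^1}\le Ch^{1+\kappa}$ there. The Gagliardo–Nirenberg inequality, interpolating with a sufficiently high $C^k$ norm, yields $\|E\|_{C^2}=o(h)$.

By Lemma A.4, every sectional curvature of $\tilde a^{-1}$ at $u(0)$ is at least $-o(h)$. These curvatures equal $h$ times those of $g$ at $F_s^{-1}(M_t+\sqrt h\,u(0))$. That point is within $O(\sqrt h)$ of $X_t\in\mathcal B$, so one of them is at most $-k_0h$. For small $h$, this is a contradiction. ∎
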